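\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{test}{Test Procedure}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FWER}{\mathrm{FWER}}

\title{\textbf{A Short Proof of Asymptotic Exactness for a Multiple Testing Procedure under Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datta and Dey showed that an explicit single-step procedure for testing equicorrelated normal means has a family-wise error rate (FWER) converging to the nominal level. We give a short, self-contained proof. One exact identity, an instance of the fundamental theorem of calculus, replaces both the Gumbel limit theorem and the usual normal tail estimates. The proof covers every configuration with a non-vanishing proportion of true nulls. We also shorten the analysis of the plug-in procedure, and we bound the distance between the FWER and the nominal level for a finite number of hypotheses.
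\end{abstract}

\section{Introduction}

When many test statistics share a source of noise, their errors tend to occur together. A multiplicity correction that ignores this can be very conservative, and calibrating a better one requires control of the largest of many dependent variables. The equicorrelated Gaussian model, which describes comparisons of several treatments with one control, is the standard setting in which to study the problem.

In this model, \citet{DasBhandari} bounded the limiting FWER of the Bonferroni procedure strictly below its nominal level, and \citet{DeyBhandari} proved that the limit is zero. \citet{Dey} carried the latter result beyond the normal distribution. \citet{DattaDey} then exhibited an explicit common cutoff whose FWER tends to the nominal level, whether the correlation is known or estimated. More recently, \citet{HiltunenRho} studied numerically computed cutoffs with an estimated correlation. Datta and Dey derive their theorem from the Gumbel limit for normal maxima. It also follows from the limit law of \citet{Berman} for equicorrelated maxima, which rests on the law of large numbers for maxima of \citet{Gnedenko}. Both routes first analyse the normal tail and then transfer the result to the maximum.

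This article replaces these two stages by a single identity. We write the logarithm of the conditional probability of no false rejection in terms of an average of an explicit function over a half-line, and read off the limit from that function. The resulting proof needs no lemma, no tail estimate and no information on the growth rate of the cutoff.

Section~\ref{sec:prelim} describes the model, the theorem and its earlier proofs. Section~\ref{sec:main} presents our approach for known and unknown correlation. Section~\ref{sec:finite} adds a non-asymptotic bound, and Section~\ref{sec:disc} contains closing remarks. All proofs are in the appendix. The proof of the main theorem is Appendix~A, which depends on none of the others.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\Phi^n(x)$ for $[\Phi(x)]^n$, $x_+$ for $\max\{x,0\}$ and $\|\cdot\|$ for the Euclidean norm. For $n\ge2$ we put $a_n=\Phi^{-1}(1-1/n)$.

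\section{Preliminaries}\label{sec:prelim}

Let $(X_1,\dots,X_n)$ be jointly normal with mean vector $\mu=(\mu_1,\dots,\mu_n)$, unit variances and common correlation $\rho\in(0,1)$. The means may depend on $n$. The hypotheses are
\[
\mathrm{H}_{0i}:\mu_i=0\quad\text{against}\quad \mathrm{H}_{1i}:\mu_i>0,\qquad 1\le i\le n.
\]
Let $\mathcal I_0=\{i:\mu_i=0\}$, $n_0=|\mathcal I_0|$ and $n_1=n-n_0$. The FWER of a procedure is the probability that it rejects $\mathrm H_{0i}$ for some $i\in\mathcal I_0$. The global null is the case $n_0=n$.

Following \citet{DunnettSobel}, we may take
\begin{equation}\label{eq:rep}
X_i=\mu_i+\sqrt{1-\rho}\,Z_i-\sqrt{\rho}\,Z,\qquad Z,Z_1,\dots,Z_n\ \text{independent }N(0,1),
\end{equation}
because these variables are jointly normal with the required means and covariances. \citet{DattaDey} introduced the following rule.

\begin{test}\label{test1}
Given $\alpha\in(0,1)$, reject $\mathrm H_{0i}$ whenever $X_i$ exceeds
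\[
c_n(\alpha,\rho)=\sqrt{1-\rho}\,a_n-\sqrt{\rho}\,\Phi^{-1}(\alpha).
\]
\end{test}

Denote its FWER by $\FWER^{\mathrm I}(n,\alpha,\rho)$. Their main result and its extension (Theorems 3.1 and 3.2 in their paper) are as follows.

\begin{theorem}[Datta and Dey]\label{thm:DD}
For $\alpha,\rho\in(0,1)$, $\FWER^{\mathrm I}(n,\alpha,\rho)\to\alpha$ under the global null, and more generally whenever $n_0/n\to p_0>0$.
\end{theorem}

After conditioning on $Z$, the work lies in showing that
\begin{equation}\label{eq:step}
\lim_{n\to\infty}\Phi^n(a_n+t)=
\begin{cases}1,&t>0,\\ 0,&t<0.\end{cases}
\end{equation}
In their Appendix~A, \citet{DattaDey} deduce \eqref{eq:step} from the Gumbel limit theorem, with an approximation argument for each sign of $t$. In their Appendix~E they obtain it again from Mills' formula $1-\Phi(x)\sim\phi(x)/x$ and an asymptotic expansion of $a_n$.

The shortest earlier argument known to us is the classical one behind the results of \citet{Gnedenko} and \citet{Berman}. One first shows, usually by Mills' formula, that $\{1-\Phi(x+t)\}/\{1-\Phi(x)\}$ tends to $0$ or $\infty$ as $x\to\infty$, according to the sign of $t$. One then passes from the tail to the maximum through $1-np\le(1-p)^n\le e^{-np}$, using one inequality for each sign. Our proofs invoke none of these limit results.

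\section{Proposed Approach}\label{sec:main}

We begin with a known correlation and then deduce the plug-in version.

\subsection{Known $\rho$}

The definition of $a_n$ says exactly that $n\phi$ is a probability density on $(a_n,\infty)$. Our proof observes that $-\log\Phi^n(a_n+t)$ is the mean, under this density, of the function
\[
x\longmapsto \frac{e^{-tx-t^2/2}}{\Phi(x+t)}.
\]
An average over a receding half-line inherits the limit of the function at infinity. This settles both signs of $t$ together and gives the following result, which contains Theorem~\ref{thm:DD}.

\begin{theorem}\label{thm:main}
Let $\alpha,\rho\in(0,1)$ and suppose that $\liminf_{n\to\infty}n_0/n>0$. Then
\[
\lim_{n\to\infty}\FWER^{\mathrm I}(n,\alpha,\rho)=\alpha.
\]
\end{theorem}

The first and last steps of the proof, conditioning on $Z$ and bounded convergence, are those of \citet{DattaDey}. The simplification is that everything between them becomes the identity \eqref{eq:key}. That identity is an integrated form of l'H\^opital's rule, a familiar tool in the study of extremes. The closest precedent we know is Lemma~3.1 of \citet{Dey}, which applies the rule to $n\log F$ at a multiple of the Bonferroni cutoff, $F$ being the distribution function of the noise, in order to prove that the Bonferroni FWER vanishes.

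\subsection{Unknown $\rho$}

The next statement is Theorem~3.3 of \citet{DattaDey}, with convergence in probability in place of almost sure convergence. We include their bracketing argument for completeness.

\begin{theorem}\label{thm:general}
Under the assumptions of Theorem~\ref{thm:main}, let $\hat\rho_n\in[0,1]$ be an estimator for which $c_n(\alpha,\hat\rho_n)-c_n(\alpha,\rho)\to0$ in probability. Then the procedure with common cutoff $c_n(\alpha,\hat\rho_n)$ has FWER tending to $\alpha$.
\end{theorem}

Their explicit plug-in rule uses the differences within $m=\lfloor n/2\rfloor$ disjoint pairs.

\begin{test}\label{test2}
Given $\alpha\in(0,1)$, reject $\mathrm H_{0i}$ whenever $X_i>c_n(\alpha,\hat\rho_n^\star)$, where
\[
\hat\rho_n^\star=\max\Big\{0,\;1-\frac1{2m}\sum_{j=1}^m(X_{2j-1}-X_{2j})^2\Big\}.
\]
\end{test}

The original analysis expands the squares and applies strong laws of large numbers to the resulting sums. We work instead with $\sqrt{1-\hat\rho_n^\star}$, the scale on which \citet[Assumption~1]{HiltunenRho} also state their condition on an estimator. This quantity is a truncated Euclidean norm, so the triangle inequality separates the means from the noise.

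\begin{lemma}\label{lem:est}
If $\|\mu\|^2(\log n)/n\to0$, then $c_n(\alpha,\hat\rho_n^\star)-c_n(\alpha,\rho)\to0$ in probability.
\end{lemma}

Let $\FWER^{\mathrm{II}}(n,\alpha,\rho)$ be the FWER of Test Procedure~\ref{test2}. Combining Lemma~\ref{lem:est} with Theorem~\ref{thm:general} proves the following.

\begin{theorem}\label{thm:plugin}
Let $\alpha,\rho\in(0,1)$. If $\liminf_{n\to\infty} n_0/n>0$ and $\|\mu\|^2(\log n)/n\to0$, then
\[
\lim_{n\to\infty}\FWER^{\mathrm{II}}(n,\alpha,\rho)=\alpha.
\]
\end{theorem}

This contains Theorem~3.4 of \citet{DattaDey}, which assumes $n_1(\sup_i\mu_i^2)(\log n)/n\to0$. Indeed, $\|\mu\|^2\le n_1\sup_i\mu_i^2$. Moreover, for a fixed sequence of means their assumption forces $n_0/n\to1$, since either all the means vanish or $\sup_i\mu_i^2$ is eventually bounded away from zero. If the means vary with $n$, a condition on $n_0$ must be retained, as it is in their Theorem~3.3: taking every $\mu_i=1/n$ leaves no true null and makes the FWER zero.

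\section{Extension to a Finite Number of Hypotheses}\label{sec:finite}

If we condition on $Z_1,\dots,Z_n$ rather than on $Z$, the FWER becomes the mean of a Lipschitz function of their maximum over $\mathcal I_0$. Two first-moment bounds then give an explicit error estimate.

\begin{theorem}\label{thm:finite}
For all $\alpha,\rho\in(0,1)$ and every configuration with $n_0\ge3$,
\[
\big|\FWER^{\mathrm I}(n,\alpha,\rho)-\alpha\big|
\le\sqrt{\frac{1-\rho}{2\pi\rho}}\;\frac{1+\log(n/n_0)}{a_{n_0}}.
\]
\end{theorem}

Since $a_{n_0}\to\infty$ as $n_0\to\infty$, this is a second, independent proof of Theorem~\ref{thm:main}. It is somewhat longer than the first, but it is uniform in $\alpha$ and involves no interchange of limits. Under the global null the error is $O(1/a_n)$, that is, $O(1/\sqrt{\log n})$, with a constant that decreases in $\rho$. This is consistent with the simulations of \citet{DattaDey}, where convergence is slow and improves as $\rho$ grows.

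The two moment bounds are classical in kind. The upper one is the device of \citet{LaiRobbins}, and the use of Jensen's inequality for expected order statistics goes back to \citet{Blom} and \citet{vanZwet}. Finer concentration inequalities for normal maxima are given by \citet{BoucheronThomas}.

\section{Discussion}\label{sec:disc}

Appendix~A explains the two terms of the cutoff. The quantile $a_n$ normalizes the average in \eqref{eq:key}, so that in the limit a false rejection occurs precisely when $Z<\Phi^{-1}(\alpha)$. The second term was chosen to give this event probability $\alpha$.

Normality plays only a small part. If the $Z_i$ have distribution function $F$ and a positive density $f$, and $a_n=F^{-1}(1-1/n)$, the function being averaged is $f(x+t)/\{f(x)F(x+t)\}$. The proof therefore applies whenever $f(x+t)/f(x)\to0$ as $x\to\infty$ for every $t>0$, which is the tail condition in Theorem~3.2 of \citet{Dey}. The factor $Z$ may have any continuous law, with an $\alpha$-quantile replacing $\Phi^{-1}(\alpha)$. We have not revisited the results of \citet{DattaDey} on power, block structures and generalized FWER.

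\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:main}}

Put $T=\sqrt{\rho/(1-\rho)}\,\{Z-\Phi^{-1}(\alpha)\}$. By \eqref{eq:rep}, a true null $\mathrm H_{0i}$ is retained exactly when $Z_i\le a_n+T$. Conditioning on $Z$ gives
\[
1-\FWER^{\mathrm I}(n,\alpha,\rho)=\E\big[\Phi^{n_0}(a_n+T)\big].
\]
For real $t$, the fundamental theorem of calculus yields
\begin{equation}\label{eq:key}
-n\log\Phi(a_n+t)
=n\int_{a_n}^\infty\frac{\phi(x+t)}{\Phi(x+t)}\,dx
=\int_{a_n}^\infty\frac{e^{-tx-t^2/2}}{\Phi(x+t)}\;n\phi(x)\,dx .
\end{equation}
Since $\int_{a_n}^\infty n\phi(x)\,dx=1$, the right side is an average of the last fraction over $x>a_n$. As $x\to\infty$, that fraction tends to $0$ if $t>0$ and to $\infty$ if $t<0$. So does its average, because $a_n\to\infty$. Multiplication by $n_0/n$ changes neither limit. Hence $\Phi^{n_0}(a_n+T)\to\mathbf 1\{T>0\}$ outside the null event $\{T=0\}$, and bounded convergence gives
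\[
1-\FWER^{\mathrm I}(n,\alpha,\rho)\longrightarrow\Prob(T>0)=1-\alpha. \tag*{$\square$}
\]

\subsection*{B. Proof of Theorem~\ref{thm:general}}

Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$. The gaps between
\[
c_n(\alpha+\varepsilon,\rho)<c_n(\alpha,\rho)<c_n(\alpha-\varepsilon,\rho)
\]
do not depend on $n$, so $c_n(\alpha,\hat\rho_n)$ lies between the outer two numbers with probability tending to one. The FWER of this random cutoff therefore lies between
\[
\FWER^{\mathrm I}(n,\alpha-\varepsilon,\rho)-o(1)
\quad\text{and}\quad
\FWER^{\mathrm I}(n,\alpha+\varepsilon,\rho)+o(1).
\]
By Theorem~\ref{thm:main}, these bounds tend to $\alpha-\varepsilon$ and $\alpha+\varepsilon$. Let $\varepsilon\downarrow0$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:est}}

Let $D\in\mathbb R^m$ have coordinates $(X_{2j-1}-X_{2j})/\sqrt2$, so that $\sqrt{1-\hat\rho_n^\star}=\min\{1,\|D\|/\sqrt m\}$. By \eqref{eq:rep}, $D=\E D+\sqrt{1-\rho}\,W$, where $W\sim N(0,I_m)$ and $\|\E D\|\le\|\mu\|$. Truncation at $1$ cannot increase the distance to $\sqrt{1-\rho}$. The triangle inequality and the bound $|u-1|\le|u^2-1|$ for $u\ge0$ therefore give
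\[
\E\Big|\sqrt{1-\hat\rho_n^\star}-\sqrt{1-\rho}\Big|
\le\frac{\|\mu\|}{\sqrt m}+\E\bigg|\frac{\|W\|^2}{m}-1\bigg|
\le\frac{\|\mu\|+\sqrt2}{\sqrt m},
\]
since $\|W\|^2/m$ has mean $1$ and variance $2/m$. By Markov's inequality,
\[
1/n=\Prob(Z>a_n)\le e^{-a_n^2}\,\E e^{a_nZ}=e^{-a_n^2/2},
\]
so $a_n\le\sqrt{2\log n}$. The hypothesis now shows that $a_n\big(\sqrt{1-\hat\rho_n^\star}-\sqrt{1-\rho}\big)\to0$ in probability. In particular $\hat\rho_n^\star\to\rho$ in probability, which disposes of the remaining term $\big(\sqrt{\hat\rho_n^\star}-\sqrt\rho\big)\Phi^{-1}(\alpha)$. \qed

\subsection*{D. Proof of Theorem~\ref{thm:finite}}

Let $M=\max_{i\in\mathcal I_0}Z_i$, $\kappa=\sqrt{(1-\rho)/\rho}$ and $a=a_{n_0}>0$. By \eqref{eq:rep}, a false rejection occurs exactly when $Z<\Phi^{-1}(\alpha)+\kappa(M-a_n)$. Thus
\[
\FWER^{\mathrm I}(n,\alpha,\rho)=\E\,\Phi\big(\Phi^{-1}(\alpha)+\kappa(M-a_n)\big).
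\]
As $0\le\Phi'\le1/\sqrt{2\pi}$, it follows that
\begin{equation}\label{eq:lip}
\big|\FWER^{\mathrm I}(n,\alpha,\rho)-\alpha\big|
\le\frac{\kappa}{\sqrt{2\pi}}\max\big\{\E(M-a_n)_+,\ \E(a_n-M)_+\big\}.
\end{equation}
We first bound these expectations with $a$ in place of $a_n$. For every real $x$,
\begin{equation}\label{eq:tail}
\phi(x)=\int_x^\infty u\,\phi(u)\,du\ge x\{1-\Phi(x)\}.
\end{equation}
The union bound and \eqref{eq:tail} give
\[
\E(M-a)_+\le n_0\int_a^\infty\{1-\Phi(x)\}\,dx\le\frac{n_0}{a}\int_a^\infty\phi(x)\,dx=\frac1a.
\]
Applied at $-x$, \eqref{eq:tail} shows that $(\log\Phi)''(x)=-\phi(x)\{\phi(x)+x\Phi(x)\}/\Phi^2(x)\le0$. Since $\Phi^{n_0}(M)$ is uniform on $(0,1)$, Jensen's inequality yields
\[
\log\Phi(\E M)\ge\E\log\Phi(M)=-\frac1{n_0}\ge\log\Big(1-\frac1{n_0}\Big)=\log\Phi(a).
\]
Hence $\E M\ge a$, and so $\E(a-M)_+\le\E(M-a)_+\le1/a$. Finally, \eqref{eq:tail} gives
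\[
\log\frac n{n_0}=\int_a^{a_n}\frac{\phi(x)}{1-\Phi(x)}\,dx\ge a(a_n-a)\ge0.
\]
Replacing $a$ by $a_n$ therefore changes each of the two expectations by at most $a^{-1}\log(n/n_0)$. Substitution in \eqref{eq:lip} completes the proof. \qed

\end{document}
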